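# Say Nothing: A Short Proof of Information Leakage in Selector–Predictor Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Ellinson, Afshar and Cripps (2026) state that the loss used to train a feature selector jointly with a predictor is an ill-posed proxy for the intended loss: when a switch feature is present, the two losses have different optimal selectors. We give a proof of a few lines. A selector that always keeps some feature never produces the fully ablated input, and assigning a prediction to that unused input lowers the loss. This proves the theorem as stated, for empirical distributions and any output space, without using the partition induced by the switch feature. The same proof covers classification and Gaussian regression under any feature distribution. A separate short argument treats arbitrary population distributions and recovers the misidentification rate.

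## 1. Introduction and Context

Instance-wise feature selection explains a prediction by naming the features that mattered for it. In methods such as L2X (Chen et al., 2018) and INVASE (Yoon et al., 2019), a *selector* chooses these features, the others are ablated, and a *predictor* estimates the response from the result. The predictor also sees which positions were ablated. A jointly trained pair can therefore communicate through the mask, and the selected features may be a misleading explanation.

**Related Work.** Yu et al. (2019) describe this collusion for text rationales. Jethani et al. (2021) prove that masks can encode class labels and the branches of a tree-structured response. Oosterhuis et al. (2024) characterise leakage-free selectors, and their Table 1 contains an example in which an empty mask conveys a label. The closest work is Theorem A.1 of Ellinson et al. (2026), which we reprove. It concerns a *switch feature*, one that affects the response through the cell of a partition in which it lies.

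**Information Leakage.** Suppose a hospital model predicts readmission and pays a penalty $\lambda$ for each feature it reports. Age matters for every patient, so a faithful selector never hands over a blank record. The selector and predictor can then agree that a blank record means "the risk is 5%". For patients whose risk is close to 5%, the resulting error costs less than reporting a single feature. All other patients are treated as before, so the total loss falls.

Our proof is this observation. It adapts the classical argument that an optimal quantizer leaves no codeword unused (see Graf and Luschgy, 2000). The idea that silence can carry information is also familiar from remote estimation (e.g., Imer and Başar, 2010).

*Table 1. Ingredients of the two proofs.*

| | Theorem 3.1 | Ellinson et al. |
|---|:-:|:-:|
| Conditional independence within a cell | not used | used |
| Transfer of the intended predictor to ablated inputs | not used | used |
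| Verification that ablation preserves the prediction | not used | used |

**Contributions.**

(1) We prove the leakage theorem by changing the predictor at a single input (Theorem 3.1). The proof shows that the two sets of minimisers are disjoint.

(2) We give an independent short proof for arbitrary population distributions, with "selects every important feature" made explicit (Theorem 3.2). It also yields the misidentification rate (Corollary 3.3).

(3) We show by example that the unrestricted population statement is false under a weaker reading of that phrase.

Section 2 sets out the problem, Section 3 contains the proofs, and Section 4 compares them with the original argument.

## 2. Problem Formulation

Let $\mathbf X=(X_1,\dots,X_d)$ take values in $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_d$, and let $Y$ take values in $\mathcal Y$. All spaces are standard Borel and all maps are measurable. Write $P^\star$ for the joint distribution and
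$$p_{\mathbf x}:=P^\star(Y\in\cdot\mid \mathbf X=\mathbf x).$$
In the statement of Ellinson et al., $P^\star$ is the empirical distribution of the data.

A selector $\mathcal S$ maps each $\mathbf x$ to a subset of $\{1,\dots,d\}$. The ablated vector $\mathbf z_{\mathcal S}(\mathbf x)$ has $j$-th entry $x_j$ if $j\in\mathcal S(\mathbf x)$, and a symbol $\ast\notin\mathcal X_j$ otherwise. A constant that the feature takes with probability zero serves equally well, after discarding a null set. A predictor $Q$ is any map from ablated vectors to distributions on $\mathcal Y$.

### 2.1 Optimization

For $\lambda>0$, the intended loss and the proxy loss are
$$\ell_{\mathbb X}(\mathcal S)=\mathbb E_{\mathbf x\sim P^\star}\Big[\mathrm{KL}\big(p_{\mathbf x}\,\big\|\,P^\star(Y\mid \{X_j=x_j\}_{j\in\mathcal S(\mathbf x)})\big)+\lambda|\mathcal S(\mathbf x)|\Big],\tag{1}$$
$$\ell_{\mathbb Z}(\mathcal S,Q)=\mathbb E_{\mathbf x\sim P^\star}\Big[\mathrm{KL}\big(p_{\mathbf x}\,\big\|\,Q(\mathbf z_{\mathcal S}(\mathbf x))\big)+\lambda|\mathcal S(\mathbf x)|\Big].\tag{2}$$
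We call the quantity in brackets the *cost* at $\mathbf x$.

Put $\ell_{\mathbb Z}(\mathcal S):=\inf_Q\ell_{\mathbb Z}(\mathcal S,Q)$. The selector of any jointly optimal pair minimises this function. Its infimum is finite, since selecting every feature achieves $\lambda d$.

A minimiser of (1) is an *intended selector*. Ellinson et al. also optimise over a model of the conditional distribution in (1). This does not affect our proofs, which use $\ell_{\mathbb X}$ only through the stated assumptions on intended selectors.

### 2.2 Assumptions

The hypothesis of the original theorem is that, for some feature $i$, disjoint cells $A_1,\dots,A_N\subseteq\mathcal X_i$, and all $\mathbf x_{-i}$ and $k$,
$$Y\not\perp X_i\mid \mathbf X_{-i}=\mathbf x_{-i},\tag{3}$$
$$Y\perp X_i\mid X_i\in A_k,\ \mathbf X_{-i}=\mathbf x_{-i}.\tag{4}$$
Its standing assumption is that $\lambda$ is small enough for the minimiser of the intended loss to select every important feature. Condition (3) declares $X_i$ important at every instance. For this feature, the standing assumption therefore reads:

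> **(A)** Intended selectors exist, and each of them selects $i$ almost surely.

For example, let $d=1$ and $Y=\mathbb 1\{X_1\ge0\}$, with both labels equally likely. Keeping $X_1$ costs $\lambda$ in (1) and dropping it costs $\log 2$, so (A) holds when $\lambda<\log2$.

## 3. Proposed Proof

Case (a) below is Theorem A.1 of Ellinson et al., with hypothesis (4) removed. Case (b) extends it to population distributions for the two types of response that their model uses.

**Theorem 3.1.** *Assume (A), and suppose that either*

*(a) $P^\star$ is an empirical distribution and $\mathcal Y$ is arbitrary, or*

*(b) the distribution of $\mathbf X$ is arbitrary, and $\mathcal Y$ is finite or $p_{\mathbf x}=\mathcal N(f(\mathbf x),\sigma^2)$ for a fixed $\sigma>0$.*

*Then no intended selector minimises the proxy loss. In particular,*
$$\arg\min_{\mathcal S}\ell_{\mathbb Z}\neq\arg\min_{\mathcal S}\ell_{\mathbb X}.$$

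*Proof.* Choose a distribution $q$ on $\mathcal Y$ such that
$$B:=\{\mathbf x:\mathrm{KL}(p_{\mathbf x}\|q)<\lambda\}$$
has positive probability. In case (a), take $q=p_{\mathbf x^0}$ for any data point $\mathbf x^0$. In case (b), let $q$ range over the probability vectors with positive rational entries, or over the laws $\mathcal N(m,\sigma^2)$ with $m$ rational. The resulting countably many sets $B$ cover $\mathcal X$, so one of them has positive probability.

Let $\mathcal S$ be an intended selector and $Q$ any predictor. By (A), the input $(\ast,\dots,\ast)$ occurs with probability zero. Obtain $(\mathcal S',Q')$ from $(\mathcal S,Q)$ by two changes:
$$Q'(\ast,\dots,\ast):=q,\qquad \mathcal S'(\mathbf x):=\varnothing\quad\text{for }\mathbf x\in B.$$
Outside $B$, the cost is almost surely unchanged. On $B$, it was almost surely at least $\lambda$, and it is now $\mathrm{KL}(p_{\mathbf x}\|q)<\lambda$. Hence
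$$\ell_{\mathbb Z}(\mathcal S',Q')+\delta\le\ell_{\mathbb Z}(\mathcal S,Q),\qquad \delta:=\mathbb E\big[(\lambda-\mathrm{KL}(p_{\mathbf X}\|q))_+\big]>0 .$$
Since $\delta$ does not depend on $Q$, the selector $\mathcal S$ does not minimise $\ell_{\mathbb Z}$. $\square$

**Remark.** The proof uses only that $\mathcal S$ is almost surely nonempty. So in cases (a) and (b), for every $\lambda>0$ and with or without a switch feature, every minimiser of the proxy loss ablates *all* features with positive probability.

### 3.1 Arbitrary Distributions and the Misidentification Rate

This subsection is not needed for Theorem 3.1. It covers populations for which no suitable $q$ exists, such as the noiseless response $Y=X_2+\mathbb 1\{X_1\ge0\}$ with independent Gaussian features.

Fix a version of $p_{\mathbf x}$ on all of $\mathcal X$, and read the hypotheses as statements about it. Condition (4) says that moving $x_i$ within a cell does not change $p_{\mathbf x}$. We take "selects every important feature" to mean that the omitted features do not affect the response:

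> **(A′)** In addition to (A), each intended selector $\mathcal S$ satisfies the following for almost every $\mathbf x$: if $\mathbf u\in\mathcal X$ agrees with $\mathbf x$ on $\mathcal S(\mathbf x)$, then $p_{\mathbf u}=p_{\mathbf x}$.

Section 4 shows that (A) alone is insufficient in this generality. We also need a cell of positive probability, as does the strict inequality in the original proof.

The selector below is that of Ellinson et al. The simplification lies in the predictor, which fills blanks from a fixed baseline, a standard device in removal-based explanation (Covert et al., 2021).

**Theorem 3.2.** *Let $P^\star$ and $\mathcal Y$ be arbitrary, and assume (4) and (A′). Let $A_k$ be a cell with $\pi_k:=P^\star(X_i\in A_k)>0$. For every intended selector $\mathcal S$, there is a pair $(\mathcal S',Q')$ that ablates $X_i$ with probability $\pi_k$ and satisfies*
$$\ell_{\mathbb Z}(\mathcal S',Q')\le\ell_{\mathbb Z}(\mathcal S)-\lambda\pi_k.$$
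*In particular, no intended selector minimises the proxy loss.*

*Proof.* Fix $\mathbf b\in\mathcal X$ with $b_i\in A_k$. Define $Q'(\mathbf z):=p_{\bar{\mathbf z}}$, where $\bar{\mathbf z}$ is $\mathbf z$ with each ablated entry filled from $\mathbf b$. Let $\mathcal S'$ be $\mathcal S$ with $i$ removed whenever $x_i\in A_k$.

Under $\mathcal S'$, the filled vector is obtained from $\mathbf x$ by changing coordinates outside $\mathcal S(\mathbf x)$, and then possibly moving the $i$-th coordinate within $A_k$. The first step preserves $p_{\mathbf x}$ by (A′), and the second by (4). The divergence in (2) therefore vanishes almost surely, and
$$\ell_{\mathbb Z}(\mathcal S',Q')=\lambda\,\mathbb E|\mathcal S(\mathbf X)|-\lambda\pi_k\le\ell_{\mathbb Z}(\mathcal S)-\lambda\pi_k.\qquad\square$$

**Corollary 3.3** (cf. Corollary A.2 of Ellinson et al.). *Assume (4) and (A′), with cells that cover $\mathcal X_i$. Some pair has lower proxy loss than the intended pair and ablates $X_i$ with probability $\max_k P^\star(X_i\in A_k)$.*

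*Proof.* Apply Theorem 3.2 to a most probable cell. $\square$

## 4. Comparison to Ellinson et al. (2026)

The original proof transfers the intended predictor to ablated vectors and checks that the two losses agree on the intended pair. It then drops $X_i$ on one cell and argues by cases that every prediction is preserved. Theorem 3.1 avoids this work because predictions need not be preserved: any error smaller than $\lambda$ is paid for by the saving in the penalty.

The preservation step is also the delicate one. It replaces $X_i=x_i$ by $X_i\in A_k$ while conditioning on the other *selected* features, whereas (4) conditions on *all* other features. The following example separates the two. Let $X_2$, $X_3$ and a fair bit $V$ be independent, and set
$$Y=X_1=V+\big((X_2+X_3)\bmod 1\big),\qquad A_1=[0,1),\quad A_2=[1,2).$$
Given $X_2$ and $X_3$, the response has two equally likely values, and the cell of $X_1$ determines which occurs. So (3) and (4) hold as statements about the joint distribution. Moreover, $\{1\}$ is a minimal set $S$ with $p(y\mid\mathbf x_S)=p(y\mid\mathbf x)$, which is the criterion for importance in equation (1) of Ellinson et al.

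**Empirical Case.** Let $X_2$ and $X_3$ be uniform on $\{0,\tfrac12\}$, giving eight equally weighted data points, and let $\lambda<\log 2$. In the intended loss, $\{1\}$ costs $\lambda$. The sets $\varnothing$, $\{2\}$ and $\{3\}$ cost at least $\log4$, and larger sets cost at least $2\lambda$. The intended selector is thus $\mathcal S\equiv\{1\}$, and (A) holds.

Dropping $X_1$ on a whole cell raises the cost there from $\lambda$ to $\log 2$, so the original construction increases the loss. Theorem 3.1 still applies. With $q=\delta_0$, it ablates only when $X_1=0$ and saves $\lambda/4$.

**Noiseless Population Case.** Let $X_2$ and $X_3$ be uniform on $[0,1)$, and let $\lambda>0$ be arbitrary. For $T\in\{\varnothing,\{2\},\{3\}\}$, the response is uniform on $[0,2)$ given $\mathbf X_T$. A prediction based on $\mathbf X_T$ has at most countably many atoms, so it almost surely assigns no mass to the realised $Y$. The divergence from $p_{\mathbf X}=\delta_Y$ is then infinite.

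Under either loss, a selector of finite loss must therefore avoid these three sets almost surely. Of the remaining sets, $\{1\}$ achieves cost $\lambda$ and the others cost at least $2\lambda$. Both losses have the same minimisers, namely the selectors equal to $\{1\}$ almost surely. An extension of the theorem to all populations thus requires more than (A), which is why Theorem 3.2 uses (A′).

## 5. Conclusion

For empirical distributions, classification and Gaussian regression, the proxy loss always rewards using the empty selection as a message. An intended selector that keeps an important feature never uses it, so it cannot be optimal. The partition of a switch feature is needed only to obtain the misidentification rate and to handle other populations, such as noiseless regression. Like the original theorem, these results concern unrestricted selectors and predictors, and do not say which solution a particular training run will find.
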